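# Stacked Bias Scoring Is Near-Optimal for Re-Tuning a Fair Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a deployed binary classifier that must follow a changing sequence of requirements, such as new fairness criteria, tolerances, accuracy floors or capacities. Every adjustment reverses some decisions, and the goal is to reverse few. Chen, Klochkov and Liu showed that one group-fairness constraint is met optimally by one linear rule in their *bias scores*. We prove a dynamic counterpart. Any sequence of classifiers can be imitated, up to an $\varepsilon$ fraction of the population, by *stacks* of $O(\log(1/\varepsilon))$ linear rules with the same confusion tables and comparably few reversals.

Such stacks can be maintained online. With $m$ label–group pairs, our algorithm reverses in expectation $O(m\log^3(1/\varepsilon))$ times as many decisions as a planner who knows all future requirements and may retrain freely. This holds for every distribution and for arbitrary, even non-convex, requirements on the confusion table. Sensitive attributes are not used at inference. A factor $\Omega(m\log(1/\varepsilon))$ is unavoidable.

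## 1 Introduction

A main attraction of post-processing (Hardt et al., 2016) is that a classifier can be adjusted after deployment. A regulator tightens a tolerance, an auditor adds an attribute, or the number of available places changes. The adjustment is cheap to compute, but it has a cost for the people being classified: a benefit is withdrawn, restored, and withdrawn again. The fraction of changed decisions is known as *churn* (Milani Fard et al., 2016).

Chen, Klochkov and Liu (2024) solve the problem of a single adjustment. Under a composite group-fairness criterion, the optimal attribute-blind classifier flips the Bayes prediction wherever a linear combination of bias scores exceeds one. For Demographic Parity (DP) there is one score, so tightening the tolerance only adds flips. For Equalized Odds (EO), their Figure 1 shows flips being undone as the tolerance decreases, and they conclude that no single score orders the individuals. This leaves open how a fair classifier should be adjusted more than once.

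We ask whether bias scores can follow an arbitrary, unknown sequence of requirements with nearly the least possible churn. General online methods give weak answers. Convex body chasing loses a factor linear in the population size (Sellke, 2020). Allowing a slack $\varepsilon$ in linear constraints reduces the loss to roughly $1/\varepsilon$ (Bhattacharya et al., 2023). The problem also does not reduce to tracking the confusion table, because two classifiers with the same table can differ greatly in which changes they can make cheaply.

Our solution separates time scales. During a period in which the planner changes few decisions, set aside the people it changes. Everyone else matters only through a fixed contribution to the confusion table, and one linear modification rule can reproduce that contribution. The rule can be described without saying who was set aside. Repeating this on ever shorter periods gives a short stack of rules, whose lower rules change rarely and whose upper rules affect few people.

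Our contributions are as follows. First, we show that stacks of logarithmic height are near-optimal among all sequences of classifiers (Theorem 1). Second, we maintain such stacks online within a factor $O(m\log^3(1/\varepsilon))$ of the optimum (Theorem 3, the main result). A variant for linear requirements runs in polynomial time for fixed $m$ (Theorem 4). Third, we show that the main bound is optimal up to $\log^2(1/\varepsilon)$ (Theorem 5).

### 1.1 Preliminaries

Let $(X,Y,A)\sim\Pr$, where $Y\in\{0,1\}$ and $A$ is a finite-valued sensitive attribute or a tuple of them. The pair $G=(Y,A)$ takes $m$ values, so $m=4$ for one binary attribute. Write
$$v(x)=\big(p(G=g\mid x)\big)_g\in\mathbb R^m .$$
The law of $X$ and the function $v$ are fixed and known. Estimated scores are treated in Section 3. Throughout, $0<\varepsilon\le 1/2$, and $C,c$ are absolute constants.

- **Classifiers.** Each individual has a permanent lottery number $\xi\sim U[0,1]$, independent of $(X,Y,A)$. A classifier is a function $h(x,\xi)\in[0,1]$ giving the probability of a positive decision. It is *deterministic* if it is $\{0,1\}$-valued.

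- **Churn.** Put $\|h-h'\|=\mathbb E|h-h'|$. If decisions are $\mathbf 1\{\zeta<h\}$ for a second permanent lottery number $\zeta$, this is the fraction of decisions that change, and no coupling changes fewer. We start from a deterministic $h_0$, for instance the Bayes classifier. A *schedule* $h_1,\dots,h_T$ has churn $\sum_{t=1}^T\|h_t-h_{t-1}\|$.

- **Requirements.** The *profile* $\Pi(h)=\mathbb E[hv]$ lists the probabilities $\Pr(\text{decision}=1,\,G=g)$. It determines the confusion table of every group. A *requirement* is a closed set $R\subset\mathbb R^m$ containing at least one profile, and $h$ *meets* $R$ if $\Pi(h)\in R$.

We say that $h$ *$\varepsilon$-meets* $R$ if it is within distance $\varepsilon$ of a classifier that meets $R$. Its profile is then within $\varepsilon$ of $R$ in $\ell_1$.

Given $R_1,\dots,R_T$, let $\mathrm{OPT}$ be the infimum of the churn over all schedules in which each $h_t$ meets $R_t$. An *online* algorithm chooses $h_t$ knowing only $R_1,\dots,R_t$.

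## 2 Near-optimal schedules of fairness-constrained classifiers

The definition of a requirement covers the usual constraints.

**Example 1 (Composite criteria).** "Accuracy at least $a$ and disparity at most $\delta$" is a polyhedron for DP, Equality of Opportunity, EO, and any maximum of these over several attributes. The criterion and both thresholds may change at every step.

**Example 2 (Capacities and costs).** A quota on positive decisions is linear in the profile. So is a bound on any cost-sensitive risk.

**Example 3 (Non-convex requirements).** Equal precision across two groups is a quadratic equation in the profile. "Meet at least one of two standards" is a union of requirements.

For a deterministic classifier $a$, define the *bias scores relative to $a$* and the *modification rule* with parameter $z\in\mathbb R^m$ by
$$
s^a(x,\xi)=\frac{(1-2a(x,\xi))\,v(x)}{1+\xi},\qquad \kappa_z=\mathbf 1\{z\cdot s^a>1\}. \tag{1}
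$$
Let $a^z$ be $a$ with its decision flipped where $\kappa_z=1$.

This is the form of rule found by Chen et al., with two changes. The current classifier takes the place of the Bayes classifier. The denominator, which is the price of a flip, is $1+\xi$ in place of the prediction confidence, with $\xi$ serving to break ties.

A *stack of height $j$* is a classifier $(\cdots(h_0^{z_1})^{z_2}\cdots)^{z_j}$. It has $mj$ parameters and reads only $h_0$, $v(x)$ and $\xi$. Set
$$J=\lceil\log_2(2/\varepsilon)\rceil .$$

**Theorem 1.** *There is a family of $\exp(O(mJ^2))$ stacks of height $J$, depending only on the distribution, $h_0$ and $\varepsilon$, with the following property. For every schedule $h_1,\dots,h_T$ with churn $L$, the family contains a schedule $a_1,\dots,a_T$ with churn at most $36JL$ such that each $a_t$ $\varepsilon$-meets $\{\Pi(h_t)\}$.*

The proof is in Appendix A. The height of the stacks does not depend on the number of adjustments or on the size of the population. We next explain why the guarantee has to be relative to $L$.

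**Demographic Parity.** In the setting of Chen et al., the optimal classifiers for decreasing tolerances have nested flip sets. A full sweep of the tolerance therefore has churn at most one.

**Equalized Odds.** Here even a single sweep can force arbitrarily large churn. Write $Acc^*(\delta)$ for the best accuracy subject to $EO\le\delta$.

**Proposition 2.** *Let $n\ge5$ be odd and $\varepsilon=1/(64n^2)$. There are a distribution with one binary attribute and a decreasing sequence of tolerances $\delta_j$ such that every schedule with $EO(h_j)\le\delta_j+\varepsilon$ and $Acc(h_j)\ge Acc^*(\delta_j)-\varepsilon$ has churn at least $(n-3)/8$.*

Thus the average decision may have to be reversed $\Omega(\varepsilon^{-1/2})$ times, whatever method is used. The proof is in Appendix D.

## 3 Methodology

The two obvious strategies are to refit the most accurate classifier for each requirement, or to make the smallest change that meets it. Both can be worse than $\mathrm{OPT}$ by an unbounded factor.

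To see this, take two equally likely inputs with $p(Y=1\mid x)=1/4$ and different $p(A\mid x)$. The profile determines their acceptance probabilities $(b_1,b_2)$. Start at $(0,0)$ and alternate the requirements $2b_1+b_2\ge1$ and $2b_1\le b_2$. Both strategies oscillate forever between $(1/2,0)$ and $(0,0)$, although $(1/4,1/2)$ meets both requirements.

**The tree of stacks.** The sets $\{z\cdot s^a>1\}$ form a class of VC dimension at most $m$. By Haussler (1995), for $0<r\le1$ a subfamily of such a class with pairwise $L_1$ distances above $r$ has at most
$$N(r)=e(m+1)(2e/r)^m \tag{2}$$
members. Let $\mathcal N(a,r)$ be a maximal such subfamily of $\{a^z\}$ that contains $a^0=a$. Every $a^z$, and every $L_1$ limit of them, is within $r$ of $\mathcal N(a,r)$.

Put $r_j=2^{-j}$. Build a tree of depth $J$ with root $h_0$. The children of a node $a$ at depth $j-1$ are the members of $\mathcal N(a,r_j)$ within distance $9r_j$ of $a$. The child equal to $a$ is called *idle*. Two leaves with a common ancestor at depth $j-1$ are at distance at most
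$$2\sum_{i\ge j}9r_i\le 36r_j. \tag{3}$$

**Algorithm for general requirements.** Every internal node holds a random pointer to one of its children, initially the idle child. Following the pointers from the root gives the current leaf. Requirement $R_t$ is processed during a simulated time interval $(t-1,t]$.

1. For each leaf $a$, let $d_t(a)$ be its distance to the classifiers that meet $R_t$. Its loss is $\ell_a=d_t(a)\mathbf 1\{d_t(a)>\varepsilon\}$.
2. For an internal node $u$, let $(q_i)$ be the law of its pointer and define $\ell_u=\sum_iq_i\ell_i$ recursively. Put $p_i=(1-\theta)q_i+\theta/n_u$, where $n_u$ is the number of children and $\theta=1/(J+1)$.
3. A pointer at depth $j-1$ that points to $i$ is redrawn from $p$ at rate $\eta_j\ell_i$, independently of the other pointers. Here $\eta_j=H_j/r_j$ and $H_j=\ln(N(r_j)/\theta)$.
4. Read the current leaf $a$ at an independent uniform time in $(t-1,t]$. If $\ell_a=0$, deploy $a$. Otherwise deploy a member of $\mathcal N(a,\varepsilon)$ that $\varepsilon$-meets $R_t$ and is within $3\ell_a$ of $a$.

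**Theorem 3.** *For every distribution and every fixed sequence of requirements, this online algorithm deploys stacks of height at most $J+1$ that $\varepsilon$-meet every requirement, and*
$$\mathbb E[\mathrm{churn}]\le C\,m\log^3(1/\varepsilon)\cdot\mathrm{OPT}.$$
*For convex requirements, a deterministic online algorithm that deploys mixtures of stacks satisfies the same bound.*

The proof is in Appendix B. The deterministic version also covers requirements chosen in reaction to the deployed classifiers.

**Remark (Exact compliance).** Replacing each deployed classifier by a nearest one that meets $R_t$ exactly adds at most $2\varepsilon T$ to the churn. For a known horizon $T\ge2$, taking $\varepsilon=T^{-2}$ gives exact compliance with expected churn at most $O(m\log^3T)\,\mathrm{OPT}+2/T$.

**Algorithm for linear requirements.** The algorithm above stores a tree of quasi-polynomial size. For requirements as in Examples 1 and 2, it is enough to store one path and to evaluate the children of its nodes by linear programming.

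**Theorem 4.** *Suppose that $X$ takes $n$ values, $h_0$ depends only on $X$, and the requirements are polyhedra. There is a randomized online algorithm that deploys stacks of height at most $J$, $\varepsilon$-meets every requirement, and has*
$$\mathbb E[\mathrm{churn}]\le C\,m^2\log^5(m/\varepsilon)\cdot\mathrm{OPT}.$$
*At each step it solves $(mn/\varepsilon)^{O(m)}$ linear programs, of size polynomial in $1/\varepsilon$ and the input so far.*

The algorithm and its analysis are in Appendix C.

**Sensitivity analysis.** Suppose that we only have a probability vector $\hat v(x)$ with $\mathbb E\|\hat v-v\|_1\le\gamma$. Every estimated profile is then within $\gamma$ of the true one. Run either algorithm with $\hat v$ and with each $R_t$ enlarged by $\gamma$ in $\ell_1$. Every schedule that meets the true requirements is feasible for this problem. The churn bound therefore holds unchanged against the true $\mathrm{OPT}$, and the true profile of each deployed classifier is within $2\gamma+\varepsilon$ of $R_t$. No margin or density condition is needed.

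## 4 Lower bounds

**Theorem 5.** *Let $m\ge4$ and let $\varepsilon$ be below an absolute constant. There are a distribution and an $h_0$ such that every randomized online algorithm that $\varepsilon$-meets all requirements has, on some sequence,*
$$\mathbb E[\mathrm{churn}]\ge c\,m\log(1/\varepsilon)\cdot\mathrm{OPT}>0 .$$
*The same holds with the factor $c\log(1/\varepsilon)$ when each requirement consists of a quota and one linear inequality.*

The linear dependence on $m$ in Theorem 3 is therefore optimal. A logarithmic loss remains even for convex requirements and one binary attribute. The proof is in Appendix D.

## 5 Related literature

Bayes-optimal fair classifiers for a single requirement are characterized by Menon and Williamson (2018), Chen et al. (2024), and Xian and Zhao (2024). Divol and Gaucher (2024) show that attribute-blind DP classifiers need not be nested across cost thresholds. Sakata and Fukuchi (2026) study the accuracy of trade-offs that can be controlled after training. Goh et al. (2016) constrain churn against one previous model. To our knowledge, none of this work compares cumulative churn with that of the best schedule.

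Our problem is a metrical task system (Borodin et al., 1992). For convex requirements on $n$ individuals it is convex body chasing in $\ell_1^n$, where the general bound is $O(n)$ (Sellke, 2020; see also Argue et al., 2020). Bhattacharya et al. (2023) chase packing–covering bodies of row sparsity $d$, relaxed by a factor $1+\varepsilon$, with ratio $O(\varepsilon^{-1}\log(d/\varepsilon))$. Their bound does not involve $m$. Ours is exponentially better in $1/\varepsilon$ when $m$ is small, and it does not need convexity.

Several of our tools are standard. The form of a single rule comes from the Neyman–Pearson argument used by Chen et al. The dyadic rebuilding follows Bentley and Saxe (1980). The pointer dynamics combine weight sharing (Herbster and Warmuth, 1998; Blum and Burch, 2000) with the tree approach to task systems (Bubeck et al., 2019; Coester and Lee, 2019). Appendix C uses perturbed leaders (Kalai and Vempala, 2005), and Theorem 5 adapts the usual lower bound for uniform metrics. The new step is Lemma 6, which compresses a whole period of a schedule using $m$ parameters while preserving its profiles and its churn exactly.

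## 6 Conclusion

Bias scores suffice for repeated adjustment as well as for a single one. A short stack of linear rules can follow any sequence of requirements online, with churn close to that of a planner who knows the future. We leave open the gap of $\log^2(1/\varepsilon)$ between Theorems 3 and 5, and whether the running time can be made polynomial in $m$. Our results also assume that the population and its scores stay fixed.

## Appendix A. Proof of Theorem 1

### A.1 One period

For a finite family of classifiers $(h_t)_{t\in I}$, define its *spread* and its *radius about $a$* as
$$\mathbb E\big[\max_t h_t-\min_t h_t\big]\qquad\text{and}\qquad\mathbb E\max_t|h_t-a|.$$
If $I$ consists of consecutive times, the spread is at most the churn within $I$.

A *shift* of the family is a function $\Delta$ with $\mathbb E[\Delta v]=0$ such that every $h_t+\Delta$ takes values in $[0,1]$. Shifting preserves the spread, the churn and all profiles.

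**Lemma 6.** *Let $a$ be deterministic and $0<r\le1$. Let a family have spread $s$ and radius $\rho$ about $a$. There are $a'\in\mathcal N(a,r)$ and a shift such that $\|a'-a\|\le2\rho+r$ and the shifted family has radius at most $s+r$ about $a'$.*

*Proof.* **Step 1 (set aside the moving part).** Put $o=\min_th_t$ and $\mu=\max_th_t-o$. Since $0\le o\le1-\mu$, we can write $o=(1-\mu)b$ with $b\in[0,1]$. Checking the cases $a=0$ and $a=1$ gives
$$\max_t|h_t-a|=\mu+(1-\mu)|b-a|.$$
With the measure $dQ=(1-\mu)\,d\Pr$, it follows that
$$\rho=s+\int|b-a|\,dQ. \tag{4}$$

**Step 2 (replace the fixed part by a rule).** Put $w=(1-2a)v$ and $y=\int|b-a|\,w\,dQ$. For $\lambda>0$, minimize
$$F_\lambda(\kappa)=\int(1+\xi)\kappa\,dQ+\lambda\Big\|\int\kappa w\,dQ-y\Big\|_2^2$$
over $[0,1]$-valued $\kappa$. A minimizer exists by weak compactness in $L_2(Q)$.

By first-order optimality, it also minimizes $\int\kappa\,(1+\xi-z_\lambda\cdot w)\,dQ$ for some $z_\lambda\in\mathbb R^m$. Ties lie in the set $\{|z_\lambda\cdot v(X)|=1+\xi\}$, which is null because $\xi$ is independent of $X$. So the minimizer equals the rule $\kappa_{z_\lambda}$ of (1), $Q$-almost everywhere. Moreover,
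$$F_\lambda(\kappa_{z_\lambda})\le F_\lambda(|b-a|)\le2\int|b-a|\,dQ .$$

The rules are totally bounded in $L_1(\Pr)$ by (2). Along a sequence $\lambda\to\infty$, the $\kappa_{z_\lambda}$ therefore converge to a $\{0,1\}$-valued $\kappa$ with
$$\int\kappa w\,dQ=y,\qquad\int\kappa\,dQ\le2\int|b-a|\,dQ. \tag{5}$$
Let $b'=a+(1-2a)\kappa$. By (4) and (5),
$$\|b'-a\|=\mathbb E\kappa\le s+\int\kappa\,dQ\le2\rho.$$

**Step 3 (restore the moving part).** Put $\Delta=(1-\mu)(b'-b)$. Since $b-a=(1-2a)|b-a|$, equation (5) gives $\mathbb E[\Delta v]=0$. Also
$$h_t+\Delta=(h_t-o)+(1-\mu)b',\qquad 0\le h_t-o\le\mu .$$
Hence $h_t+\Delta\in[0,1]$ and $|h_t+\Delta-b'|\le\mu$ for every $t$. So $\Delta$ is a shift, and the shifted family has radius at most $s$ about $b'$. Finally, $b'$ is a limit of classifiers $a^z$, so some $a'\in\mathcal N(a,r)$ is within $r$ of it. ∎

### A.2 Complete proof of Theorem 1

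**Lemma 7.** *For every schedule with churn $L$ there are root-to-leaf paths $u_0(t),\dots,u_J(t)$ in the tree, for $0\le t\le T$, such that:*

1. *the leaf $u_J(t)$ $\varepsilon$-meets $\{\Pi(h_t)\}$;*
2. *for each $j\ge1$, the times split into at most $1+L/r_j$ intervals on which $u_0,\dots,u_j$ are constant, and $u_1,\dots,u_j$ are idle on the first interval.*

*Proof.* Let $\tau_t$ be the churn up to time $t$. The *windows of level $j\ge1$* are the nonempty sets
$$\{t:kr_j\le\tau_t<(k+1)r_j\},\qquad k=0,1,\dots$$
Level $0$ has one window containing all times. The windows are nested. At level $j\ge1$ there are at most $1+L/r_j$ of them, and the schedule has spread at most $r_j$ on each.

We assign to every window $I$ of level $j$ a node of depth $j$ and a shift of $(h_t)_{t\in I}$ whose radius about that node is at most $2r_j$. At level $0$, use the root and the zero shift.

On the first window of each level, use the idle child of the previous node and the zero shift. This node equals $h_0$, which belongs to the family, so the radius is at most the spread.

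On any other window of level $j$, restrict the shifted family of its parent window. The restriction has spread at most $r_j$ and radius at most $4r_j$ about the parent's node. Lemma 6 with $r=r_j$ gives a classifier within $9r_j$ of that node, which is therefore a child. It also gives a further shift with radius at most $2r_j$ about this child.

Let $u_j(t)$ be the node of the level-$j$ window containing $t$. Claim 2 holds by construction. Claim 1 holds because shifts preserve profiles and $2r_J\le\varepsilon$. ∎

For Theorem 1, take the family of all leaves, whose size is at most $\prod_jN(r_j)=\exp(O(mJ^2))$. Put $a_t=u_J(t)$, so that $a_0=h_0$. The level-$j$ window changes at most $L/r_j$ times. Charge each move to the smallest level whose window changes. By (3), the churn is at most $\sum_{j=1}^J36r_j\cdot L/r_j=36JL$. ∎

## Appendix B. Proof of Theorem 3

**Step 1 (the algorithm is well defined).** The classifiers that meet $R_t$ form a weakly compact subset of $L_2$. For deterministic $a$, the distance $\|h-a\|$ is affine in $h$, so $d_t(a)$ is attained.

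If $d_t(a)>\varepsilon$, apply Lemma 6 with $r=\varepsilon$ to the one-element family consisting of a nearest such classifier. This gives $a'\in\mathcal N(a,\varepsilon)$ that $\varepsilon$-meets $R_t$, with $\|a'-a\|\le2d_t(a)+\varepsilon\le3\ell_a$.

At a node $u$ of depth $j-1$, define $q$ by
$$\dot q_i=\eta_j(\ell_up_i-\ell_iq_i). \tag{6}$$
On each time interval these equations, taken over all nodes, form a polynomial system that preserves the product of simplices. It has a unique solution, so all rates are deterministic and bounded. The solution $q$ satisfies the linear forward equation of the pointer process, and hence is the law of the pointer.

**Step 2 (one node).** Since $(1-\theta)q_i\le p_i$, equation (6) gives
$$\frac{d}{ds}\ln p_i\ge\eta_j\big((1-\theta)\ell_u-\ell_i\big).$$
Also $-H_j\le\ln p_i\le0$. For every child $i$ and every time interval $S$, therefore,
$$(1-\theta)\int_S\ell_u\,ds\le\int_S\ell_i\,ds+r_j. \tag{7}$$
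If $S$ starts at time $0$ and $i$ is idle, the term $r_j$ can be dropped, because $p_i$ starts at its largest possible value.

**Step 3 (total loss).** Take any schedule that meets the requirements, with churn $L$, and take its paths from Lemma 7. Define
$$L_j=\sum_{t=1}^T\int_{t-1}^t\ell_{u_j(t)}\,ds .$$
Claim 1 gives $L_J=0$. Summing (7) over the intervals of claim 2, the first of which is free, gives
$$(1-\theta)L_{j-1}\le L_j+L .$$
Hence the total loss of the root satisfies
$$L_0\le JL(1-\theta)^{-J}\le eJL. \tag{8}$$

**Step 4 (churn).** The pointers are independent. At every time and for every depth $j$,
$$\sum_{u\text{ of depth }j}\Pr(u\text{ is on the current path})\,\ell_u=\ell_{\rm root}. \tag{9}$$
Whether $u$ is on the current path does not depend on its own pointer. So the pointer at depth $j-1$ of the current path is redrawn at expected rate $\eta_j\ell_{\rm root}$. By (3), the current leaf travels an expected distance of at most
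$$\sum_j36r_j\eta_jL_0=36L_0\sum_jH_j.$$

By (9) at depth $J$, the leaves read in step 4 of the algorithm have expected total loss $L_0$. Moving from them to the deployed classifiers and back costs at most $6L_0$ in expectation. Since $H_j=O(mJ)$, inequality (8) gives
$$\mathbb E[\mathrm{churn}]\le\Big(6+36\sum_{j=1}^JH_j\Big)eJL=O(mJ^3)\,L .$$
Take the infimum over schedules.

**Step 5 (convex requirements).** Deploy the mean of the random classifier over the algorithm's internal randomness. This mean is a deterministic function of $R_1,\dots,R_t$. It $\varepsilon$-meets $R_t$ by convexity, and its churn is at most the expected churn by Jensen's inequality. ∎

## Appendix C. Proof of Theorem 4

Let $H=C'm\log(m/\varepsilon)$ and $B=4JH$. Choose the constant $C'$ large enough that $H\ge1+\ln N(\varepsilon/(2B))$.

**Step 1 (epochs and scales).** Let $\mathrm{OPT}_t$ be the optimum for the first $t$ requirements. While $\mathrm{OPT}_t\le\varepsilon$, keep $h_0$. Afterwards, let $r_0$ be the least number $2^i\varepsilon$, with $i$ an integer, that is at least $\min(\mathrm{OPT}_t,1)$. An *epoch* is a maximal period with the same $r_0$. We restart at each epoch.

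Within an epoch, redefine $r_j=r_0B^{-j}$, and let $D$ be the least depth with $2r_D\le\varepsilon$. Then $D\le J$ and $r_D>\varepsilon/(2B)$. The children of a node $a$ at depth $j-1$ are now the members of $\mathcal N(a,r_j)$ within $5r_{j-1}$ of $a$. There are at most $e^{H-1}$ of them.

For a node $u$ of depth $j$ and a time interval $I$, let $V_u(I)$ be the least churn within $I$ of a family that meets the requirements in $I$ and has radius at most $2r_j$ about $u$. Put $V_u(I)=\infty$ if there is none. We use two properties.

- **(a)** For $s\le s'\le t$, we have $V_u([s,t])\ge V_u([s,s'])+V_u([s',t])$. This follows by restricting the family.
- **(b)** If $u$ has depth $j-1$ and $V_u(I)\le r_j$, then some child $i$ has $V_i(I)\le V_u(I)$. This follows from Lemma 6 with $r=r_j$.

**Step 2 (the algorithm).** The root is active throughout the epoch. A node $u$ of depth $j-1$ that is active on a *segment* of time divides that segment online into *phases*. A phase that starts at $s$ lasts while $\min_iV_i([s,t])\le r_j$, where $i$ ranges over the children of $u$.

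At the start of a phase, draw independent standard Gumbel variables $Z_i$. At time $t$, activate the child attaining
$$M_t=\min_i\big(V_i([s,t])-Z_i/\eta\big),\qquad\eta=JH/r_j .$$
The maximal runs of one child within a phase are the segments of depth $j$. Deploy the active leaf.

By induction on the depth, every active node has finite value on its segment. Indeed, if $u$ does, then $V_u(\{s\})=0$, so (b) shows that a phase can start at $s$. The chosen child then has finite value. In particular, the active leaf $\varepsilon$-meets $R_t$.

**Step 3 (one phase).** Condition on the choices at smaller depths, which fixes the phase $I=[s,s']$. Put $W_t=\sum_i\exp(-\eta V_i([s,t]))$, which is nonincreasing in $t$. Then
$$\ln(W_s/W_{s'})\le H-1+\eta\min_iV_i(I). \tag{10}$$
By (b) and the definition of a phase, $\min_iV_i(I)\le\min(r_j,V_u(I))$.

By (a), the values of the children on their segments sum to at most $M_{s'}-M_s$. For Gumbel noise, this difference has expectation $\eta^{-1}\ln(W_s/W_{s'})$. By (10), it is at most $V_u(I)+r_j/J$.

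Child $i$ is active at both $t-1$ and $t$ whenever its perturbed value at $t$ is below all the other perturbed values at $t-1$. This has probability at least $\exp(-\eta V_i([s,t]))/W_{t-1}$. So the active child changes with probability at most
$$1-W_t/W_{t-1}\le\ln(W_{t-1}/W_t).$$
By (10), the phase has at most $2JH$ segments in expectation.

**Step 4 (all depths).** Let $\Phi_j$ be the expected sum of the values of all depth-$j$ segments. Let $\Psi_j$ be $r_j$ times the expected number of phases in which depth-$j$ nodes are chosen.

Consider a segment $S$ of a node $u$ of depth $j-1$. By (b), each of its phases except the last has $V_u>r_j$ when extended by one step. By (a), $S$ has at most $1+V_u(S)/r_j$ phases. Together with Step 3, this gives
$$\Phi_j\le\Phi_{j-1}+\frac{\Psi_j}{J},\qquad\Psi_1\le r_1+\Phi_0,\qquad\Psi_{j+1}\le\frac{2JH}{B}\Psi_j+\Phi_j=\frac{\Psi_j}2+\Phi_j .$$
Put $K_j=(\Phi_0+r_0)(1+2/J)^j$. Induction yields $\Phi_j\le K_j$ and
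$$\Psi_j\le2K_{j-1}\le2e^2(\Phi_0+r_0).$$

When the active path first changes at depth $j$, the leaf moves by at most $20r_{j-1}=20Br_j$. The expected churn within the epoch is therefore at most
$$\sum_{j=1}^D20B\cdot2JH\cdot\Psi_j=O(J^3H^2)(\Phi_0+r_0).$$
Leaving $h_0$ at the start of the epoch and returning at the end adds $O(r_0)$.

For an epoch ending at $t$, an optimal schedule up to $t$ has radius at most $\min(\mathrm{OPT}_t,1)\le r_0$ about $h_0$. Hence $\Phi_0\le\mathrm{OPT}_t$, which is at most $r_0$ in all but the last epoch. The values of $r_0$ grow geometrically and never exceed $2\,\mathrm{OPT}$. Summing over epochs gives the bound $O(J^3H^2)\,\mathrm{OPT}$, as claimed.

**Step 5 (computation).** Each rule adds at most one breakpoint in $\xi$ for each input. A stack is thus constant on each of at most $n(J+1)$ pieces. Averaging a family over these pieces preserves its profiles and does not increase its churn or radius. So $V_u(I)$ and $\mathrm{OPT}_t$ are values of linear programs.

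To construct a net at scale $r$, consider the hyperplanes $\pm z\cdot v(x)=1+kr/2$, for all inputs $x$ and $0\le k\le\lceil2/r\rceil$. Parameters in the same face of this arrangement give rules within $r/2$ of each other. Choose one parameter from each of the $(2n/r)^{O(m)}$ faces. Thin the resulting rules greedily to an $r/2$-separated set. This gives an $r$-net with at most $N(r/2)$ members, which changes only the constant $C'$. Nets and values are needed only for the children of the active nodes. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 5

Let $X$ be uniform on $\{1,\dots,n\}$ and let $h_0=0$. Number the values of $G$ from $0$ to $m-1$, and set
$$p(G=g\mid i)=\binom{m-1}{g}\Big(\frac in\Big)^g\Big(1-\frac in\Big)^{m-1-g}.$$
Write $h(i)=\mathbb E[h\mid X=i]$. For every polynomial $P$ of degree below $m$, the sum $\sum_ih(i)P(i)$ is a linear function of the profile. We use random sequences of requirements, so that some fixed sequence is at least as bad as the average.

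**General requirements.** Put $k=\lfloor(m-1)/2\rfloor$, $q=\lfloor1/(4\varepsilon)\rfloor$ and $n=kq$.

If $|S|=k$ and $\Pi(h)=\Pi(\mathbf 1_S)$, then $h=\mathbf 1_S$ almost surely. Indeed, the polynomial $\prod_{b\in S}(i-b)^2$ forces $h=0$ outside $S$. The constant polynomial then forces $h=1$ on $S$.

Split the inputs into $k$ blocks of size $q$. A word in $\{1,\dots,q\}^k$ selects one input from each block. Greedy selection gives at least $q^k/(2^kq^{k/2})$ words at pairwise Hamming distance at least $k/2$. Keep $2^s$ of them, where $s=\lfloor k\log_2(\sqrt q/2)\rfloor$. Their indicators are pairwise at distance at least $1/q$.

The first requirement is the set of their profiles. In each of the next $s$ rounds, keep a uniformly random half of the remaining profiles. Moving at once to the last survivor shows that $\mathrm{OPT}=1/q$.

Before each of these rounds the algorithm is within $\varepsilon$ of a survivor, which is then removed with probability $1/2$. In that case it must move at least $1/q-2\varepsilon\ge1/(2q)$. Its expected churn is at least $s/(4q)$, and $s=\Omega(m\log(1/\varepsilon))$.

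**Linear requirements.** Put $s=\lfloor\log_8(1/(4\varepsilon))\rfloor$ and $n=8^s$. To an interval $I$ of $l$ consecutive inputs with midpoint $c_I$, attach the requirement
$$\sum_ih(i)=1,\qquad\sum_ih(i)(i-c_I)^2\le l^2/4 .$$
The indicator of any single input in $I$ meets it. By Markov's inequality, any $h$ that meets it has weight at least $3/4$ within distance $l$ of $c_I$.

Start from the interval of all inputs. In each of $s$ rounds, pass to the first or last eighth of the current interval, chosen at random, and issue its requirement. Then $\mathrm{OPT}=1/n$.

In each round, the neighbourhoods of the two possible midpoints are disjoint. Classifiers that meet the two possible requirements are therefore at least $1/n$ apart, and those that $\varepsilon$-meet them are at least $1/(2n)$ apart. The expected move is at least $1/(4n)$ per round, which gives the ratio $s/4$. ∎

### D.2 Proof of Proposition 2

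Let $X=(\sigma,i)$, where $\sigma$ is a uniform sign independent of $i$. Let $i=0$ with probability $1/2$, and otherwise let $i$ be uniform on $\{1,\dots,n\}$. Set
$$p(y,a\mid\sigma,i)=\frac{1+(2y-1)\sigma\alpha_i}{4}+\frac{(-1)^a\sigma\beta_{y,i}}2,\qquad\alpha_i=\frac i{2n},$$
where $\beta_{y,0}=(-1)^y/(8n)$ and $\beta_{y,i}=\frac14\mathbf 1\{i\equiv y \bmod 2\}$ for $i\ge1$. These are valid probabilities, and each pair $(y,a)$ has probability $1/4$.

For a classifier $h$, put $g_i=\mathbb E[\sigma(2h-1)\mid i]\in[-1,1]$. Let $e_y$ be the signed gap between the acceptance rates of the two groups given $Y=y$. Then
$$Acc=\frac12+\frac1{4n}\sum_{i\ge1}\alpha_ig_i,\qquad 4n\,e_y=\sum_{i\ge1,\ i\equiv y}g_i+\frac{(-1)^y}2g_0 .$$

For $1\le j\le(n-1)/2$, put $\delta_j=(n-2j)/(8n)$. Let $h^{(j)}$ have $g_0=(-1)^j$, with $g_i=-1$ for $1\le i\le j$ and $g_i=1$ for $i>j$. Since $n$ is odd, it has $e_0=e_1=\delta_j$.

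Choose multipliers $\lambda_{j\bmod2}=\alpha_j$ and $\lambda_{(j+1)\bmod2}=\alpha_{j+1}$, and let $\mathcal L=Acc-\lambda_0e_0-\lambda_1e_1$. Then
$$4n\Big(\mathcal L-\frac12\Big)=\sum_{i\ge1}(\alpha_i-\lambda_{i\bmod2})g_i+\frac{(-1)^j}{4n}g_0 .$$
The classifier $h^{(j)}$ maximizes every term on the right. So every $h$ satisfies
$$\mathcal L(h^{(j)})-\mathcal L(h)\ge\frac{1-(-1)^jg_0}{16n^2}.$$

If $Acc(h)\ge Acc^*(\delta_j)-\varepsilon$ and $EO(h)\le\delta_j+\varepsilon$, the left side is at most $2\varepsilon$, because $\lambda_0+\lambda_1\le1$. Hence $(-1)^jg_0\ge1/2$.

Between consecutive tolerances $g_0$ therefore changes by at least $1$, which costs churn at least $1/4$. There are $(n-3)/2$ such steps. ∎
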